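# Valid Stopping under Adaptive Branching, Pruning, and Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time systems often arrange generator calls in a directed acyclic graph, redo the steps that look bad, and merge the pieces that look good. An acceptance rule calibrated on ordinary runs of the graph loses its guarantee under such a search. We determine how much is lost, for every graph, every budget $s$ of repeated calls, and every error level $\alpha$. The worst-case inflation of the false acceptance probability is governed by $\binom{a+s}{s}$, where $a$ is the size of the largest union of $s+\lfloor\log_2(1/\alpha)\rfloor$ antichains in the graph. The logarithms of the two quantities agree up to universal constants, and to leading order on wide graphs. The proof uses both sides of the Greene–Kleitman theorem: chains give a maximal inequality, and antichains give an attack. We obtain a stopping rule that controls the false discovery rate under every search, and bounds that match in the same sense on the number of oracle labels needed to certify a verifier.

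## 1 Introduction

Many inference-time systems explore more than one line of work. They branch from promising partial solutions, prune the others, and combine results from separate branches (Yao et al., 2023; Besta et al., 2024). A cheap verifier guides these choices, because the oracle that defines correctness is too expensive to consult during the run.

Hegazy, Jordan and Dieuleveut (2026) show how to stop a generator–verifier loop with false discovery rate (FDR) control when the deployed run has the same law as a log of labeled runs. They leave open the extension to adaptive branching, pruning, and merging. The difficulty arises when the logs were not produced by the deployed search. A search can then keep exactly those outputs that lead toward a rare verifier failure. Merging makes this easier, since one component can be redone after all the others have been seen, without losing any of them.

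We determine how far any such search can raise the probability of failure. The answer depends on the graph through one number: the size of the largest set of stages that can be arranged in about $s+\log_2(1/\alpha)$ parallel layers. Neither the size nor the width of the graph gives the right order.

**Contributions.** First, Section 4 proves a maximal inequality that holds for all searches on all graphs and places no restriction on the generator. Second, Section 5 constructs a nearly matching search on every graph. Together these give Theorem 1, the main result. Third, Section 6 gives an online $e$-BH procedure with FDR control under arbitrary search, and shows that its dependence on the graph is unavoidable for any method that collects its labels before deployment.

**Outline.** Section 2 sets up the model and states the main theorem. Section 3 discusses earlier work. Sections 4 and 5 present the two bounds, and Section 6 applies them to stopping. The longer proofs are in Appendix A.

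## 2 Setting and Overview

A *workflow* is a partially ordered set $(V,\preceq)$ of *stages*, where $v'\prec v$ means that $v$ may depend on $v'$. Stage $v$ has a kernel $\mathcal K_v$ that draws an output $Z_v$, in a standard Borel space, given the outputs of its predecessors. An output may contain a proposal, verifier feedback, and an oracle label. Until Section 6, $V$ is finite with $d=|V|\ge1$.

A *plain run* executes each stage once. We write $P$ for the law of $(Z_v)_{v\in V}$ in a plain run. A generator–verifier loop is the case where $V$ is a chain.

**Searches.** A search may call a stage several times. Each call creates an *instance* of that stage, built on a set of earlier instances called its *ancestry*. A *configuration* is a set of instances that has at most one instance of each stage and contains the ancestry of each of its members. It is *complete* if it has an instance of every stage.

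At each call, the search uses a private random seed and all earlier outputs to choose a stage $v$ and a configuration consisting of one instance of each predecessor of $v$. This configuration becomes the ancestry of a new instance, whose output is a fresh draw from $\mathcal K_v$ given the outputs of that ancestry. Thus the search sees everything, while the generator sees only the ancestry, as it does in a plain run.

An *$s$-search* makes at most $d+s$ calls and then submits either a complete configuration or nothing. We write $Q$ for the sub-probability law of the submitted outputs, and $\mathbb E_Qf=\int f\,dQ$.

**Amplification.** For $\alpha\in(0,1/2]$, define
$$
\mathcal A_s(\alpha)=\sup\left\{\frac{Q(A)}{P(A)}:\ Q\text{ comes from an }s\text{-search},\ Q(A)\ge\alpha\right\}.
$$
Think of $A$ as the event of a false acceptance. A rule with error at most $\alpha/\mathcal A_s(\alpha)$ on plain runs has error at most $\alpha$ under every $s$-search.

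**The main result.** An antichain is a set of pairwise incomparable stages. Let $a_u$ be the largest size of a union of $u$ antichains in $V$. It can be computed in polynomial time by a minimum-cost flow (Frank, 1980). For $s\ge1$, set
$$
\lambda=\lfloor\log_2(1/\alpha)\rfloor,\qquad
B=\binom{a_{s+\lambda}+s}{s},\qquad
m=\min\{s,d\},\qquad
\beta=\frac{\log B}{m}.
$$
Since $a_{s+\lambda}\ge m$, we have $B\ge\binom{2m}{m}$ and $\beta\ge\log2$.

**Theorem 1 (Amplification by search).** *For every finite workflow, every $s\ge1$ and every $\alpha\in(0,1/2]$,*
$$
\mathcal A_s(\alpha)\le\Gamma_s(\alpha):=18^mB.
$$
*If the kernels have no atoms, then for a universal constant $c_0$,*
$$
\mathcal A_s(\alpha)\ge G_s(\alpha):=\exp\Big(m\max\big\{\tfrac13,\ \beta-3\log\beta-c_0\big\}\Big).
$$
*In that case $\log\mathcal A_s(\alpha)/\log B$ lies between two positive universal constants, and it tends to $1$ as $\beta\to\infty$, uniformly in the workflow, $s$ and $\alpha$.*

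The lower bound holds for each given graph and each given atomless generator. Only the event and the search are chosen adversarially. We also set $\Gamma_0=1$.

## 3 Related Work

**Valid stopping and online FDR control.** Hegazy et al. (2026) combine index-betting $e$-values (Koning, 2023) with the online form of $e$-BH (Wang and Ramdas, 2022; Fischer, Xu and Ramdas, 2024). Our procedure uses the same two components and adds a correction for search. Bacon, Taboga and Larouche (2026) control errors over an adaptively grown tree of claims by collecting confirmation data for the claims. Dughmi, Haghifam and Kalayci (2026) query the costly check during the search. In our setting no labels are available at deployment.

**Selection by rewinding.** Beirami et al. (2025) bound the divergence of best-of-$n$ and blockwise best-of-$n$ sampling from the base generator. The closest result we know for arbitrary strategies comes from cryptography. Ben-Sasson, Chiesa and Spooner (2016) bound the gain of a prover who can restore earlier states of a sequential protocol by a binomial coefficient; see also Attema, Fehr and Klooß (2022). In our notation this is the factor $\binom{d+s}{s}$. Their counting argument extends to graphs, but its factor grows without bound with the length of the workflow. Theorem 1 replaces $d$ by $a_{s+\lambda}$ and shows that this is the correct parameter. The two coincide once $\alpha$ is small enough.

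**Techniques.** The upper bound draws part of the randomness in advance, as in the resampling tables of Moser and Tardos (2010). It also iterates Doob's inequality over the coordinates of a product space, following Cairoli (1970). The lower bound adapts two ideas from steganography: hiding a symbol by rejection sampling (Hopper, Langford and von Ahn, 2002), and hiding many bits by choosing which single coordinate to change (Crandall, 1998; Westfeld, 2001). To our knowledge, the connection between adaptive search and the theorem of Greene and Kleitman (1976) is new.

## 4 A Maximal Inequality for Searches

The upper bound follows from an inequality for general functions. Norms of $f$ are taken under $P$.

**Theorem 2 (Maximal inequality).** *Let $Q$ come from an $s$-search and let $f\ge0$ be measurable. For every $s\ge0$,*
$$
\mathbb E_Qf\le\binom{d+s}{s}\,\mathbb E_Pf. \tag{1}
$$
*For all integers $s,u\ge1$, with $p=1+s/u$,*
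$$
\mathbb E_Qf\le3^s\binom{a_u+s}{s}^{1/p}\|f\|_p. \tag{2}
$$

Inequality (1) is the counting bound discussed above, and (2) is the new statement. Its proof splits the workflow using the following result.

**Greene–Kleitman theorem** (Greene and Kleitman, 1976). *For a finite partially ordered set and an integer $u\ge1$, $a_u$ equals the minimum of $\sum_i\min\{|D_i|,u\}$ over all partitions into chains $D_i$.*

An optimal partition consists of $k$ chains of length at least $u$ and $r$ remaining stages, with
$$
ku+r=a_u. \tag{3}
$$
On the remaining stages we can afford a union bound over which instances are kept. On the long chains we cannot, since they may be arbitrarily long. We treat each of them as a stack and show that the cost of rewinding a stack does not depend on its length.

Consider $k\ge1$ initially empty stacks of finite capacity. Identify their full contents with a point $y$ of a unit cube, equipped with Lebesgue measure. At each of a bounded number of steps, an adapted process does one of three things. It waits, or it *rewinds* one stack by deleting any number of top entries, or it chooses a stack that is not full and *pushes* a fresh uniform variable onto it.

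**Lemma 1 (Cost of rewinding).** *Let $p>1$, $q=p/(p-1)$ and $F\ge0$. If the process rewinds at most $\nu$ times, its final contents $y$ satisfy*
$$
\mathbb E\big[F(y)\,\mathbf 1\{\text{all stacks are full}\}\big]\le\big(qk^{1/p}\big)^\nu\|F\|_p.
$$

*Proof.* Let $E_{i,h}F$ be the average of $F$ over the entries of stack $i$ above height $h$, and set $\mathcal MF=\max_{i,h}E_{i,h}F\ge F$. For fixed $i$, the sequence $(E_{i,h}F)_h$ is a martingale ending at $F$. Doob's inequality, summed over $i$, gives $\|\mathcal MF\|_p^p\le kq^p\|F\|_p^p$.

For a state $\sigma$ of the stacks, let $\langle F\rangle_\sigma$ be the average of $F$ over the empty slots, with the occupied slots held fixed. A push leaves this quantity unchanged in conditional expectation. If $\sigma'$ arises from $\sigma$ by rewinding stack $i$ to height $h$, then
$$
\langle F\rangle_{\sigma'}=\langle E_{i,h}F\rangle_\sigma\le\langle\mathcal MF\rangle_\sigma.
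$$
Both facts hold for every nonnegative function. Hence, if $\nu_t$ of the $\nu$ rewinds remain after step $t$, the process $\langle\mathcal M^{\nu_t}F\rangle_{\sigma_t}$ is a nonnegative supermartingale. It starts at $\int\mathcal M^\nu F\le(qk^{1/p})^\nu\|F\|_p$. Its final value is at least $F(y)$ when the stacks are full. ∎

A search can do more than rewind, because it may return to a branch that it had abandoned. Appendix A.1 removes this freedom at the cost of $s$ bits of advice.

Choosing $u$ according to the error level turns (2) into a linear bound.

**Corollary 1 (Transfer of risk).** *For every $s\ge0$, every $s$-search and every loss $g$ with values in $[0,1]$,*
$$
\mathbb E_Qg\le\max\{\alpha,\ \Gamma_s(\alpha)\,\mathbb E_Pg\}.
$$
*The same holds if $g$ and the search depend on independent logged data and both expectations also average over those data.*

*Proof.* If $s=0$ or $s\ge d$, then $\binom{d+s}{s}\le\Gamma_s(\alpha)$ and (1) applies. Otherwise take $u=s+\lambda$, so that $p\le2$ and $\alpha\ge2^{-u}$. Let $x=\mathbb E_Qg$. Applying (2) conditionally on the logs, followed by Jensen's inequality and $g^p\le g$, gives $x^p\le9^sB\,\mathbb E_Pg$. If $x\ge\alpha$, then $x^{p-1}\ge\alpha^{s/u}\ge2^{-s}$, so $x\le18^sB\,\mathbb E_Pg$. ∎

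The proof shows that $\mathbb E_Qg\le\Gamma_s(\alpha)\mathbb E_Pg$ whenever $\mathbb E_Qg\ge\alpha$. Taking $g=\mathbf 1_A$ proves the upper bound in Theorem 1.

## 5 Steering a Workflow with Few Repeated Calls

For the lower bound, we split the possible runs into many equally likely cells and show that a search can aim at any one of them.

**Theorem 3 (Matching lower bound).** *Suppose the kernels have no atoms, $s\ge1$ and $\alpha\in(0,1/2]$. There are an integer $M$, a number $\rho\in[\alpha,2\alpha)$ with $\rho M\ge G_s(\alpha)$, and a statistic $H$ that is uniform on $\{1,\dots,M\}$ under $P$, with the following property. For every $\theta\in\{1,\dots,M\}$, some $s$-search has $Q(H=\theta)\ge\rho$.*

The statistic $H$ is built from checksums over antichains. After running $b$ parallel stages, the search inspects all of them and redoes the one whose contribution spoils the checksum. A single repeated call can thereby select among nearly $b$ values. When $\alpha$ is small, the search can also let some checksums come out right by chance. This is why more than $s$ antichains matter.

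Theorem 3 gives the lower bound in Theorem 1. The last sentence of Theorem 1 follows by dividing the logarithms of both bounds by $\log B=m\beta$ and using $\beta\ge\log2$.

### 5.1 Examples

All kernels in these examples are atomless.

**Example 1 (A single loop).** For a chain of length $T\ge s+\lambda$, we have $B=\binom{2s+\lambda}{s}$. The bound does not depend on $T$. For instance, $\mathcal A_1(1/2)\le54$ for every loop.

**Example 2 (Parallel loops and a merge).** Let $w$ separate loops of length $T\ge s+\lambda$ feed one final stage. Then $a_{s+\lambda}=w(s+\lambda)$, and as $w\to\infty$,
$$
\log\mathcal A_s(\alpha)=(1+o(1))\,s\log\big(w(1+\lambda/s)\big)
$$
uniformly in $s$, $\alpha$ and $T$. In particular $\mathcal A_1(1/2)=w^{1+o(1)}$. A correction that suffices for every tree search on a single loop therefore fails once merging is allowed.

**Example 3 (Size and width both mislead).** Let a loop of length $T\ge2s$ feed $s$ parallel stages, and take $\alpha=1/2$. Then $a_{s+1}=2s$, so $\log\mathcal A_s(1/2)$ has order $s$. The counting bound (1) gives order $s\log(T/s)$. The best bound in terms of the width alone has order $s\log s$, by Example 2.

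## 6 End-to-End Valid Stopping

### 6.1 FDR control under arbitrary search

We now allow $V$ to be countable, provided that each set $V_v=\{v':v'\preceq v\}$ is finite. The workflow can then list every derivation that the system may attempt, and the search decides which ones to pursue. The search has no budget. It may depend on the logs and on earlier acceptances.

Each output contains a label $Y_v\in\{0,1\}$ that is hidden from the stopping rule. For each stage, let $e_v\ge0$ be a function of the logs and the observed outputs on $V_v$ such that
$$
\mathbb E\big[e_v\,\mathbf 1\{Y_v=0\}\big]\le1\quad\text{in a plain run independent of the logs.}
$$
The index-betting construction of Hegazy et al. (2026, Proposition 1) provides such statistics from labeled plain runs of $V_v$.

For an instance $x$ of stage $v$, let $e(x)$ be $e_v$ evaluated on $x$ and its ancestry. Define its *waste* as
$$
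s(x)=\#\{\text{calls to stages in }V_v\text{ up to and including }x\}-|V_v|.
$$
Different instances of $v$ have different waste, so the pair $(v,s(x))$ identifies $x$.

Fix weights $\gamma_{v,s}\ge0$ with sum at most one. An instance with zero weight is never accepted. For the others, let $\Gamma_{v,s}$ be $\Gamma_s(\alpha\gamma_{v,s})$ computed on the workflow $V_v$. After $t$ calls, let $R_t$ be the largest set $R$ of instances such that
$$
e(x)\ge\frac{\Gamma_{v,s}}{\alpha\gamma_{v,s}|R|}\qquad\text{for every }x=(v,s)\in R. \tag{4}
$$
Condition (4) is preserved under unions, so $R_t$ exists and grows with $t$. On a plain loop, (4) is the online $e$-BH rule. Write $\mathrm{FDP}(R)$ for the fraction of instances in $R$ with label $0$, with $\mathrm{FDP}(\emptyset)=0$.

**Theorem 4 (FDR control under branching, pruning, and merging).** *For every search,*
$$
\mathbb E\Big[\sup_{t\ge1}\mathrm{FDP}(R_t)\Big]\le\alpha.
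$$
*In particular, the FDR is at most $\alpha$ under every stopping rule.*

*Proof.* For $\gamma_{v,s}>0$, let
$$
g_{v,s}=\mathbf 1\{Y_v=0\}\min\{1,\ \alpha\gamma_{v,s}e_v/\Gamma_{v,s}\}.
$$
Let $W_{v,s}$ be its value on the instance $(v,s)$, or $0$ if that instance is never created. By (4), every incorrect member $(v,s)$ of $R_t$ has $1/|R_t|\le W_{v,s}$. Hence $\sup_t\mathrm{FDP}(R_t)\le\sum_{v,s}W_{v,s}$.

The calls to stages in $V_v$ form a search on $V_v$, because all other calls can be simulated from an enlarged seed. Stop this search after $|V_v|+s$ calls. If the last call created an instance of $v$, submit that instance with its ancestry. This is an $s$-search, and $\mathbb E_Pg_{v,s}\le\alpha\gamma_{v,s}/\Gamma_{v,s}$. Corollary 1 at level $\alpha\gamma_{v,s}$ gives $\mathbb EW_{v,s}\le\alpha\gamma_{v,s}$. Summing proves the claim. ∎

### 6.2 The number of oracle labels

Index-betting $e$-values built from $n$ runs are at most $n+1$, so the factor $\Gamma_{v,s}$ translates into a demand for more labels. We now show that better calibration methods cannot avoid this.

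Fix a finite workflow. Let the verifier decision $S$ and the oracle label $Y$ be binary functions of a complete run. A *certifier* knows the kernels and $S$. Before deployment it queries $Y$ at $n$ runs, which it may choose adaptively and in any way. It then sees the whole transcript of an $s$-search and accepts or rejects the submission. We require two properties.

- **Validity.** For every $Y$ and every $s$-search, it accepts a submission with $Y=0$ with probability at most $\alpha$.
- **Power.** If $Y=S$, then on every transcript whose submission has $S=1$, it accepts with probability at least $3/4$.

Let $n^\star(\delta)$ be the least $n$ for which such a certifier exists for every verifier with $P(S=1)\le\delta$.

**Theorem 5 (Label complexity).** *For atomless kernels, $s\ge1$, $\alpha\le1/4$ and $\delta\in(0,1]$,*
$$
\frac14\left\lfloor\frac{\delta\,G_s(2\alpha)}{4\alpha}\right\rfloor
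\le n^\star(\delta)\le
\left\lceil\frac{\delta\,\Gamma_s(\alpha)}{\alpha}\right\rceil.
$$

Doubling $\alpha$ lowers $\beta$ by at most $\log2$, because $a_{u-1}\ge a_u/2$ for $u\ge2$. Up to rounding and constant factors, the label complexity is therefore $(\delta/\alpha)B^{\Theta(1)}$, and it is $(\delta/\alpha)B^{1+o(1)}$ when $\beta$ is large. A verifier that plain runs rarely pass needs fewer labels, since the search must spend part of its budget on passing at all.

## 7 Conclusions

We characterized the effect of adaptive branching, pruning, and merging on a guarantee calibrated from plain runs. One combinatorial quantity governs the amplification of errors, the correction that restores FDR control, and the number of labels needed for certification. For a fixed budget and error level, length adds nothing once a workflow of bounded width is long enough. Parallel components that can be redone separately add a factor for each repeated call.

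Three limitations remain. When $\beta$ is bounded, we determine $\log\mathcal A_s(\alpha)$ only up to a constant factor. The lower bounds use a search that is aimed at the verifier's failures, and a particular search may behave much better. Finally, the generator must see only the ancestry of the instance it creates. Showing it discarded branches changes its kernel, and plain logs then no longer describe it.

## A Deferred Proofs

### A.1 Theorem 2

*Proof.* Partition $V$ into chains $D_1,\dots,D_k$ and a set $L$ of $r$ further stages. We choose the partition later.

**Reduction to independent noise.** Each kernel can be realized as a measurable function of the predecessors' outputs and a uniform noise variable. Composing these functions gives a map $\Psi$ on $[0,1]^V$ that sends Lebesgue measure to $P$. By induction along $\prec$, the outputs of any complete configuration equal $\Psi$ applied to the noise variables of its instances.

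For $v\in L$, draw independent uniforms $\eta_{v,0},\eta_{v,1},\dots$ in advance, and let successive calls to $v$ use them in order. Calls to the other stages use fresh uniforms. This does not change the law of the search.

For $j\in\mathbb Z_{\ge0}^L$, write $\eta_j=(\eta_{v,j_v})_{v\in L}$ and $|j|=\sum_vj_v$. For $0\le\nu\le s$ and $y\in[0,1]^{V\setminus L}$, define
$$
F_\nu(y)=\max_{|j|\le s-\nu}f\big(\Psi(\eta_j,y)\big).
$$
There are $\binom{r+s-\nu}{s-\nu}$ vectors $j$ in the maximum, and each $\eta_j$ is uniform. For every $p\ge1$, therefore,
$$
\mathbb E_\eta\|F_\nu\|_p\le\big(\mathbb E_\eta\|F_\nu\|_p^p\big)^{1/p}\le\binom{r+s-\nu}{s-\nu}^{1/p}\|f\|_p. \tag{5}
$$

Suppose the search submits $C$. At most $s$ instances lie outside $C$. For $v\in L$, let $j_v(C)$ count the instances of $v$ created before the one in $C$. Then the noise of $C$ on $L$ is $\eta_{j(C)}$, and $|j(C)|\le s$.

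If $k=0$, the value of $f$ on $C$ is at most $F_0$, so (5) gives $\mathbb E_Qf\le\binom{d+s}{s}^{1/p}\|f\|_p$. Taking $L=V$ and $p=1$ proves (1). For (2), take the partition in (3). If it has $k=0$, then $a_u=d$ and we are done. Assume from now on that $k\ge1$.

**Tracking the submission with advice.** For each word $\omega\in\{\mathrm{skip},\mathrm{rewind}\}^s$, define a tracker that watches the search and keeps one stack for each chain. Suppose the search calls the $h$-th stage of $D_i$.

- If stack $i$ has height $h-1$, the tracker pushes the noise of this call.
- Otherwise there is a *conflict*, and the tracker reads the next letter of $\omega$. If the letter is "rewind" and the height is at least $h$, it rewinds to height $h-1$ and pushes the noise. In all other cases, including when no letter remains, it skips the call.

The tracker chooses each move before the noise of the call is drawn. It rewinds at most $\nu(\omega)$ times, where $\nu(\omega)$ counts the letters "rewind". Let $y^\omega$ be its final contents.

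We claim that for each realization with a submission $C$, some tracker ends with exactly the noise of $C$ on its stacks. Build its word by choosing "rewind" at a conflict if the new instance belongs to $C$, and "skip" otherwise.

The invariant is that the members of $C$ created so far in $D_i$ occupy the bottom slots of stack $i$. These members are created in chain order, because each lies in the ancestry of the next. When the $h$-th arrives, the first $h-1$ are in place and all entries above them lie outside $C$. The tracker deletes those entries, if there are any, and pushes the new one. An instance outside $C$ is either skipped or pushed on top. The invariant is preserved in both cases, which proves the claim.

Each conflict can be charged to a distinct chain instance outside $C$, namely the one skipped or one of those deleted. A further $|j(C)|$ instances outside $C$ belong to stages in $L$. So there are at most $s-|j(C)|$ conflicts. Padding with "skip" gives a word $\omega$ of length $s$ with $|j(C)|\le s-\nu(\omega)$. The value of $f$ on the submission is therefore at most
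$$
\sum_\omega F_{\nu(\omega)}(y^\omega)\,\mathbf 1\{\text{the stacks of tracker }\omega\text{ are full}\}.
$$

**Summing over the advice.** Condition on $\eta$ and the seed, apply Lemma 1 to each tracker, and then use (5). With $q=p/(p-1)$, this yields
$$
\mathbb E_Qf\le\sum_{\nu=0}^s\binom s\nu q^\nu\left[k^\nu\binom{r+s-\nu}{s-\nu}\right]^{1/p}\|f\|_p.
$$
Write $a=a_u$. By (3), $r\le a$ and $k\le a/u$. Moreover,
$$
\binom{a+s}{s}=\binom{a+s-\nu}{s-\nu}\prod_{i=s-\nu+1}^s\frac{a+i}{i}\ge\binom{r+s-\nu}{s-\nu}\Big(\frac as\Big)^\nu.
$$
The bracket is thus at most $(s/u)^\nu\binom{a+s}{s}$. Since $s/u=p/q$, the weighted arithmetic–geometric mean inequality gives
$$
q\,(s/u)^{1/p}=p^{1/p}q^{1/q}\le2.
$$
Finally, $\sum_\nu\binom s\nu2^\nu=3^s$, which proves (2). ∎

### A.2 Theorem 3

*Proof.* Put $u=s+\lambda$ and $a=a_u$, and note that $\lambda\ge1$ and $2^{-\lambda}\ge\alpha$. Every $O(1)$ below is bounded by a universal constant.

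Embed the output spaces measurably in $\mathbb R$ and apply to each output its conditional distribution function given the ancestry. Since the kernels have no atoms, each call yields a uniform variable independent of the past. Split its binary digits into two independent uniforms. We use the first to give the instance a *symbol* with any desired finite law, and keep the second as a spare. Our searches look only at symbols, and submit nothing if they would need more than $s$ repeated calls.

It suffices to prove the theorem with $\rho\ge\alpha$ in place of $\rho\in[\alpha,2\alpha)$. Indeed, let $J=\lfloor\rho/\alpha\rfloor$ and append to $H$ a uniform element of $\{1,\dots,J\}$ computed from the spare of one fixed stage. This replaces $(M,\rho)$ by $(MJ,\rho/J)$. It also suffices to attain the two terms in the definition of $G_s(\alpha)$ separately, and then use the better construction.

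**The basic construction.** Give $N\le d$ stages uniform symbols in $\mathbb Z_K$, and let $H$ be the vector of these symbols, so that $M=K^N$. The search executes the stages in an order compatible with $\prec$. It repeats each of the $N$ stages immediately until the symbol matches the target. It succeeds with probability
$$
\rho=\Pr\big(\mathrm{Bin}(N+s,1/K)\ge N\big).
$$

*Case $s\ge d$.* Here $m=a=d$. Take $N=d$ and $K=1+\lfloor s/d\rfloor\ge2$. A binomial law with integer mean has that mean as its median (Kaas and Buhrman, 1980). Since $d+s\ge dK$, we obtain $\rho\ge1/2$. Also $\beta\le\log(e(1+s/d))\le\log K+O(1)$, so
$$
\log(\rho M)\ge d\,(\beta-O(1)).
$$
For $d\ge2$ we have $\rho M\ge2^{d-1}\ge e^{d/3}$. For $d=1$ we have $\rho M\ge3/2\ge e^{1/3}$, using $\rho=3/4$ when $K=2$. This completes the case.

*Case $s<d$.* Now $m=s$ and $a\ge s$, so
$$
\log(a/s)\le\beta\le\log(2e\,a/s). \tag{6}
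$$
Take $K=2$ and $N=\min\{d,u\}\ge s+1$. With probability $1/2$, the first $s+1$ chosen stages need at most $s$ repeats in total. The others all match at once with probability $2^{-(N-s-1)}$. Hence $\rho\ge2^{s-N}\ge2^{-\lambda}\ge\alpha$ and $\rho M\ge2^s$. This attains the first term in $G_s(\alpha)$. We also have
$$
\rho M\ge\binom{N+s}{s}2^{-s}\ge\Big(\frac N{2s}\Big)^s.
$$
If $a<6000u$, then $N\ge a/6000$, and (6) gives $\log(\rho M)\ge s(\beta-O(1))$. It remains to attain the second term when $s<d$ and $a\ge6000u$.

**Blocks of parallel stages.** Let $b=\lfloor a/(2u)\rfloor\ge3000$ and $\ell=\log b$. Then $ub\ge a/4$ and $8\le\ell\le\beta$.

Choose a union $W$ of $u$ antichains with $|W|=a$. Define the *level* of a stage in $W$ as the length of the longest chain in $W$ that ends there. There are at most $u$ levels, each is an antichain, and levels strictly increase along $\prec$. Cut each level into blocks of size $b$ and drop the remainders. This leaves at least $a/b-u\ge u$ blocks. Select $N\le u$ of them, ordered by level.

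The search handles the blocks in this order. For each block, it executes the block together with all its predecessors that have not yet been executed. No stage of the current block lies strictly below a stage of this block or an earlier one. Its stages have therefore not been executed before, and no executed stage depends on them. Each can be replaced at the cost of one repeated call. After the last block, the search executes the remaining stages once.

**Checksums.** Let $K=\lfloor(b-1)/\ell^2\rfloor$ and $\pi=\ell/(b-1)$. Then
$$
K\ge4,\qquad K\pi\le1/\ell,\qquad \ell-2\log\ell-1\le\log K\le\ell.
$$
In each block, one *pivot* stage has a uniform symbol in $\mathbb Z_K$. Each other stage takes every nonzero symbol with probability $\pi$, and takes $0$ otherwise. The checksum of a block is the sum of its symbols. Let $H$ be the vector of the $N$ checksums. The pivots make $H$ uniform under $P$, with $M=K^N$.

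After executing a block, the search computes $\Delta$, the checksum minus its target. This difference is uniform and independent of the non-pivot symbols. The search then acts as follows.

- If $\Delta=0$, it moves on.
- If $\Delta\ne0$ and some non-pivot stage has symbol $\Delta$, it repeats that stage until its symbol is $0$. Each repeat succeeds with probability at least $1-1/\ell$.
- Otherwise, it repeats the pivot until the checksum is correct. This case has probability at most $(1-\pi)^{b-1}\le1/b$ and takes $K$ repeats on average.

Without a budget, the numbers $X_1,\dots,X_N$ of repeats in the blocks are independent and identically distributed. Their law does not depend on the target, and
$$
\Pr(X_i=0)=\frac1K,\qquad
\mathbb E(X_i-1)_+\le\frac1{\ell-1}+\frac Kb\le\frac2\ell.
$$
It follows that $\Pr(X_i=1)\ge1-1/K-2/\ell\ge1/2$. The search succeeds with probability $\rho=\Pr(\sum_iX_i\le s)$.

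**The number of blocks.** Suppose first that $\lambda<2s$, and take $N=\lceil(1-4/\ell)s\rceil\le s$. Failure requires $\sum_i(X_i-1)_+\ge s-N+1>4s/\ell$. By Markov's inequality, $\rho\ge1/2\ge\alpha$. Since $u<3s$, (6) gives $\ell\ge\beta-O(1)$. Therefore
$$
\log(\rho M)\ge s(\log K-4)-\log2\ge s\big(\beta-2\log\beta-O(1)\big).
$$

Suppose instead that $\lambda\ge2s$, and take $N=s+\lfloor(\lambda-s)/\log_2K\rfloor\le u$. The search succeeds if exactly $s$ blocks need one repeat and the others need none. Hence
$$
\rho\ge\binom Ns2^{-s}K^{-(N-s)}\ge2^{-\lambda}\ge\alpha,
\qquad
\rho M\ge\Big(\frac{NK}{2s}\Big)^s.
$$
Here $\lambda-s\ge u/3$, so $N\ge u/(5\ell)$. Using $ub\ge a/4$ and (6),
$$
\log(\rho M)\ge s\big(\log(ub/s)-3\log\ell-O(1)\big)\ge s\big(\beta-3\log\beta-O(1)\big).
$$
This completes the last case. ∎

### A.3 Theorem 5

*Proof.* For the upper bound, we may assume $P(S=1)>0$. Otherwise (1) shows that passing submissions have probability zero, and the certifier can accept all of them.

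Draw $n=\lceil\delta\Gamma_s(\alpha)/\alpha\rceil$ independent runs from $P(\cdot\mid S=1)$ and query their labels. Accept the submission exactly when it has $S=1$ and all $n$ labels equal $1$. If $Y=S$, every passing submission is accepted. For a general $Y$, let $z=P(Y=0\mid S=1)$. By Corollary 1, the probability of a false acceptance is
$$
(1-z)^n\,Q(S=1,Y=0)\le\max\big\{\alpha,\ \Gamma_s(\alpha)\,\delta\,z(1-z)^n\big\}\le\alpha,
$$
where the last step uses $z(1-z)^n\le1/n$.

For the lower bound, apply Theorem 3 at level $2\alpha$. It gives $\rho\ge2\alpha$ and $M\ge G_s(2\alpha)/(4\alpha)$. Choose a set $\Theta$ of $\lfloor\delta M\rfloor$ values of $H$. We may assume it is nonempty, since otherwise the bound is zero. Let $S=\mathbf 1\{H\in\Theta\}$, so that $P(S=1)\le\delta$.

Consider a certifier with validity and power that uses $n$ queries, and run it with $Y=S$. Its queries meet at most $n$ cells of $H$. Hence some $\theta\in\Theta$ has its cell queried with probability at most $n/|\Theta|$.

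Now change the oracle to $Y=S\,\mathbf 1\{H\ne\theta\}$ and deploy the search that aims at $\theta$. With the same internal randomness, the certifier behaves as before unless it queries that cell. On every transcript whose submission has $H=\theta$, it therefore accepts with probability at least $3/4-n/|\Theta|$. Such submissions are incorrect and occur with probability at least $2\alpha$. Validity requires
$$
2\alpha\left(\frac34-\frac n{|\Theta|}\right)\le\alpha,
$$
which gives $n\ge|\Theta|/4$. ∎
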